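\documentclass[12pt]{article}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}\newtheorem{defn}{Definition}[section]

\title{Phase Transitions of Principal Components\\ in an Asymmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal components for quantiles and expectiles come from the best low-rank approximation of a data matrix in an asymmetric norm. We study the unconstrained global minimizer of rank one when both dimensions grow and the factor is weak. It has two phases. In the spectral phase it behaves like the leading singular pair of a score matrix, with a sharp detection threshold and explicit limiting angles. In the localized phase it concentrates on a vanishing fraction of the rows or columns. One constant, defined by a one-parameter regression problem, decides whether the spectral phase covers all aspect ratios. For square matrices and every quantile level, log-concave noise without exponential tails gives the spectral phase, while log-convex tails give localization when the factor is weak enough. The asymmetric Laplace law is the boundary case. There the best fit to an $n\times p$ noise matrix lowers the loss by $(1+o(1))(n+p)$, which is what copying one row and one column achieves. For expectiles with asymmetric normal noise both phases occur at every level except $1/2$. A cap on the fitted entries removes localization at all ranks and makes the optimal subspaces asymptotically nested above the threshold.

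\medskip
\noindent\textbf{Keywords:} principal components; asymmetric norm; weak factors; phase transition; localization.

\noindent\textbf{JEL Classification:} C38, C55.
\end{abstract}

\section{Introduction}

A panel of curves is often about as long as it is wide. The temperature data of Tran, Osipenko and H\"ardle (2014), for instance, consist of 159 stations observed on 365 days. For such matrices classical principal component analysis (PCA) is well understood. A weak factor stays invisible until its strength crosses a threshold, and beyond it the angle between the factor and its estimate has an explicit limit. This is the transition of Baik, Ben Arous and P\'ech\'e (2005), see also Paul (2007) and Benaych-Georges and Nadakuditi (2012).

To describe the tails of the data, Tran et al.\ replace squared error by the quantile or expectile loss. Their first notion of principal components rests on the best low-rank approximation in this loss. They note that the problem has local minima and that its optimal subspaces are not nested, and they leave its statistical behaviour largely open. Later work concerns strong signals. Zhu et al.\ (2016) prove recovery results for expectiles, and Chen, Dolado and Gonzalo (2021) develop the theory of quantile factor models on a compact parameter set. There is no formula for the minimizer, and for the absolute loss even rank one is NP-hard, see Gillis and Vavasis (2018).

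For weak factors a linearization principle is known. If the fitted entries are of order $n^{-1/2}$, a loss acts on the data only through the matrix of its scores. See Lesieur, Krzakala and Zdeborov\'a (2017) and Perry et al.\ (2018) for likelihoods, and Guionnet et al.\ (2023) and Grant, Jagannath and Ko (2025) for misspecified losses. These are the results closest to ours. In them the smallness of the entries is built into the prior or the parameter set. The best approximation is under no such restriction. It can lower the loss by an amount of order $n$ by adjusting every entry slightly, and by the same order by copying a few rows. Which of the two it prefers depends on constants.

The main contribution of this paper is an upper bound on the loss reduction of every rank-one matrix, which accounts for both mechanisms and all their mixtures. The bound is attained in a range of cases. We obtain from it the exact detection threshold of the global minimizer, a necessary and sufficient condition for the spectral description to hold at all aspect ratios, and a localization transition that classical PCA does not have under our assumptions. The proof splits vectors into a sparse and a spread part, as Cook, Ducatez and Guionnet (2023) do for large deviations of eigenvalues. The spread part is treated by the Gaussian comparison of Gordon (1985), which Montanari and Richard (2016) applied to constrained PCA.

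Section \ref{sec:def} introduces the model. Section \ref{sec:cap} treats fits of any rank with small entries, which is a version of the linearization principle for our losses. Section \ref{sec:main} contains the main theorem. In Section \ref{sec:ex} we locate the two phases for quantiles and for expectiles. The last section sums up and lists what remains open.

\section{Asymmetric norms and weak factors}\label{sec:def}

\subsection{Definitions}

Fix $\tau\in(0,1)$ and put $c_0=\min(\tau,1-\tau)$, $c_1=1-c_0$. The loss is
$$\rho(x)=|\tau-I(x<0)|\,|x|^q,$$
with $q=1$ for quantiles and $q=2$ for expectiles. Its right derivative is $\psi$. Throughout, the noise $\eps$ has a bounded density $f$ that is continuous and positive at $0$, it satisfies $\E e^{c|\eps|}<\infty$ for some $c>0$, and $\E\psi(\eps)=0$. Put
$$\sigma^2=\E\psi(\eps)^2,\qquad h=\frac{d}{dt}\E\psi(\eps+t)\Big|_{t=0},\qquad \Lambda_0=\frac{\sigma^2}{2h}.$$
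For quantiles $\sigma^2=\tau(1-\tau)$ and $h=f(0)$. For expectiles $h=2\E|\tau-I(\eps<0)|$.

We observe the $n\times p$ matrix
\begin{equation}\label{model}
Y_{ij}=S_{ij}+(1+\omega S_{ij})\eps_{ij},\qquad S=\frac{\sigma}{h\sqrt p}\sum_{l=1}^r\theta_la_lb_l^\top .
\end{equation}
The $\eps_{ij}$ are copies of $\eps$, the vectors $a_l\in\R^n$ and $b_l\in\R^p$ are standard normal, and all are independent. The numbers $\theta_1>\dots>\theta_r\ge0$ and $\omega\in\R$ are fixed, and $p/n\to\gamma\in(0,\infty)$. Thus $S_{ij}$ is the $\tau$-quantile or $\tau$-expectile of $Y_{ij}$, the common level having been subtracted. The parameter $\omega$ lets the factors act on the scale. If $\omega=-1/\E\eps$, they leave the mean unchanged.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The abbreviation whp means with probability tending to one. Constants $c,C>0$ do not depend on $n$. Define
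$$g(y,t)=\rho(y)-\rho(y-t)=\psi(y)t-B(y,t).$$
By convexity $B\ge0$, and $B(y,t)$ does not increase when $t$ moves towards $0$. The \emph{gain} of a matrix $M$ is $\G(M)=\sum_{ij}g(Y_{ij},M_{ij})$, and $\G_0$ is the same sum with $\eps$ in place of $Y$. A best approximation of $Y$ is a maximizer of $\G$. We compare $\G$ with
$$Q(M)=\langle Z,M\rangle-\tfrac h2|M|^2,\qquad Z=\Psi+hS,\qquad \Psi_{ij}=\psi(\eps_{ij}).$$

\subsection{Properties}

We use two facts on $n\times p$ matrices $X$ with independent centered entries. First, $\E\|X\|\le C\sqrt n\max_{ij}(\E X_{ij}^4)^{1/4}$, by Lata\l a (2005). Second, if the entries have a fixed law with finite fourth moment, then $\|X\|/\sqrt n\to(1+\sqrt\gamma)(\E X_{11}^2)^{1/2}$, by Yin, Bai and Krishnaiah (1988). In the next two proofs we condition on $S$. Whp $|S|^2\le Cn$ and $\max|S_{ij}|\le Cn^{-1/2}\log n$.

\begin{lem}\label{lem:lin}
Fix $k$, $L$ and a sequence $\eta_n\to0$. Let $[\,\cdot\,]$ denote entrywise truncation to $[-\eta_n,\eta_n]$. Uniformly over matrices of rank at most $k$ with $|M|^2\le Ln$,
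$$\G([M])=Q([M])+o_P(n),\qquad \G(M)=\G_0(M)+h\langle S,M\rangle+o_P(n).$$
Moreover $\|\psi(Y)-Z\|=o_P(\sqrt n)$.
\end{lem}

\begin{proof}
The function $\xi_{ij}(t)=g(Y_{ij},[t])-\Psi_{ij}[t]$ vanishes at $0$. It has Lipschitz constant $K_{ij}=\sup_{|t|\le\eta_n}|\psi(Y_{ij}-t)-\Psi_{ij}|$, and $\max\E K_{ij}^4\to0$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs,
$$\E\sup_M\Big|\sum_{ij}\{\xi_{ij}(M_{ij})-\E\xi_{ij}(M_{ij})\}\Big|\le C\sqrt{kLn}\;\E\|(\pm K_{ij})\|=o(n).$$
Uniformly for $|t|\le\eta_n$ we have $\E\psi(Y_{ij}-t)=h(S_{ij}-t)+o(|S_{ij}|+|t|)$. Integrating in $t$ shows that $\sum\E\xi_{ij}(M_{ij})=h\langle S,[M]\rangle-\frac h2|[M]|^2+o(n)$. This proves the first claim. The same two estimates at $t=0$ prove the last claim.

For the second claim take $\eta_n=n^{-1/10}$. The first claim, applied with and without signal, proves it for $[M]$. At most $Ln/\eta_n^2$ entries of $M$ are truncated, and their absolute values sum to at most $Ln/\eta_n$. Undoing the truncation of an entry $t$ changes $g(Y_{ij},t)-g(\eps_{ij},t)-hS_{ij}t$ by at most $|Y_{ij}-\eps_{ij}|(1+2|t|)+h|S_{ij}t|$. Whp $\max|Y_{ij}-\eps_{ij}|\le Cn^{-1/2}\log^2n$, so the total change is $o_P(n)$.
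\end{proof}

Since $B\ge0$, it follows that whp
\begin{equation}\label{linear}
\G(M)\le\langle\psi(Y),M\rangle\le C\sqrt n\,|M|\qquad\text{for all $M$ of rank one.}
\end{equation}
The next lemma controls matrices with arbitrarily large entries. Let $N=n+p$ and $\chi(t)=\min(t^2,|t|)$. As $\chi(t)/t^2$ is nonincreasing in $|t|$, every vector $\alpha$ satisfies $\sum_i\chi(\alpha_i)\ge\chi(|\alpha|)$.

\begin{lem}\label{lem:crude}
There are $c>0$ and a function $\nu$ on $(0,1]$ with $\nu(0+)=0$ such that the following holds whp for each fixed $\delta$. Every rank-one matrix supported on at most $\delta N$ rows and $\delta N$ columns satisfies
$$\G(M)\le\nu(\delta)n-c\sum_{ij}\chi(M_{ij}).$$
\end{lem}

\begin{proof}
Let $w(m)=m\log(eN/m)$. There are at most $e^{2w(m)}$ pairs of index sets $I,J$ of size at most $m$. The bounds below hold whp for all $m$ and all such pairs at once, by a union bound. Chi-square tails give $|S_{I\times J}|^2\le Cw(m)$. If $X$ has independent centered entries bounded by $A$, Hoeffding's inequality and nets of the two spheres give $\|X_{I\times J}\|^2\le CA^2w(m)$.

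Let $q=2$. Then $B(y,t)\ge c_0t^2$, so $\G(M)\le\|\psi(Y)_{I\times J}\|^2/(2c_0)-c_0|M|^2/2$. By Lemma \ref{lem:lin} we may replace $\psi(Y)$ by $\Psi+hS$. Truncate $\Psi$ at $A=\delta^{-1/4}$ and center both parts. The bounded part and $S$ are covered by the previous paragraph. The norm of the other part, divided by $\sqrt n$, has a limit that tends to $0$ with $\delta$. This proves the case $q=2$.

Let $q=1$. Now $\psi$ is bounded and $|\E\psi(Y_{ij})|\le C|S_{ij}|$, while $Y_{ij}$ has a bounded exponential moment. Hence
\begin{equation}\label{blocks}
\|\psi(Y)_{I\times J}\|^2\le Cw(m),\qquad \sum_{I\times J}|Y_{ij}|\le C_1\{|I||J|+w(m)\}.
\end{equation}
Put $K=24C_1/c_0$. We claim that all rank-one $M$ on $I\times J$ with entries bounded by $K$ satisfy
\begin{equation}\label{light}
\G(M)\le Cw(m)-c|M|^2 .
\end{equation}
By (\ref{blocks}) it suffices to show $\sum B(Y_{ij},M_{ij})\ge c|M|^2-Cw(m)$. We have $B(y,t)=|t|-|y|$ for $y$ strictly between $0$ and $t$. So $\E e^{-B(Y_{ij},t)}\le e^{-2ct^2}$ for $|t|\le K$, and for a fixed $M$ the desired bound fails with probability at most $e^{-c|M|^2-Cw(m)}$. Now write $M=|M|uv^\top$, where we may assume $|M|\ge1$. Round $|M|$ down to a power of two, and round the coordinates of the unit vectors $u,v$ towards zero to multiples of $1/(2\sqrt m)$. This does not increase $B$, and it keeps one eighth of the norm. For each power of two there are at most $e^{C'w(m)}$ rounded matrices. A union bound gives (\ref{light}).

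For a general $M=uv^\top$ on at most $m$ rows and columns, order the coordinates of $u$ and $v$ by decreasing modulus. Let $R_l=\{2^l,\dots,2^{l+1}-1\}$. The matrix is partitioned by the row strips $R_l\times\{j<2^{l+1}\}$ and the column strips $\{i<2^l\}\times R_l$. In the $l$-th row strip call a column heavy if $|u_{2^l}v_j|>K$, and define heavy rows of column strips likewise. Inequality (\ref{light}) applies to the rest of each strip.

Let $N_K$ be the number of entries of modulus above $K$. They all lie in heavy parts. If column $j$ is heavy in row strip $l\ge1$, then all $2^{l-1}$ entries in $R_{l-1}\times\{j\}$ exceed $K$. Hence the heavy parts of the row strips have at most $3N_K$ entries, and all heavy parts together have at most $6N_K$. On them we use $g(y,t)\le2|y|-c_0|t|$ and (\ref{blocks}). The terms $w(\min\{2^{l+1},m\})$ of all strips sum to at most $Cw(m)$. So the heavy parts gain at most
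$$12C_1N_K+Cw(m)-c_0\sum_{\rm heavy}|M_{ij}|\le Cw(m)-\frac{c_0}2\sum_{\rm heavy}|M_{ij}|.$$
Adding the other parts proves the lemma with $\nu(\delta)=C\delta\log(e/\delta)$.
\end{proof}

\section{Principal components with small entries}\label{sec:cap}

\subsection{Review of PCA}

Define $s(\theta)=1+\sqrt\gamma$ for $\theta\le\gamma^{1/4}$, and $s(\theta)^2=(1+\theta^2)(\gamma+\theta^2)/\theta^2$ otherwise. By Benaych-Georges and Nadakuditi (2012), the $l$-th singular value of $Z/(\sigma\sqrt n)$ tends to $s(\theta_l)$, where $\theta_l=0$ for $l>r$. If $\theta_l>\gamma^{1/4}$, its unit singular vectors $u,v$ satisfy
\begin{equation}\label{overlap}
\frac{(a_l^\top u)^2}{n}\to\frac{(\theta_l^4-\gamma)_+}{\theta_l^2(\theta_l^2+1)},\qquad
\frac{(b_l^\top v)^2}{p}\to\frac{(\theta_l^4-\gamma)_+}{\theta_l^2(\theta_l^2+\gamma)} .
\end{equation}
Below the threshold we read both limits as $0$. Let $Z_k$ be the singular value decomposition of $Z$ truncated at rank $k$. Then $Z_k/h$ maximizes $Q$ over matrices of rank at most $k$. Call such a matrix a \emph{near maximizer} if it comes within $o_P(n)$ of the maximum.

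\begin{prop}\label{prop:near}
\begin{enumerate}
\item If $\eta_n\sqrt n/\log n\to\infty$, some near maximizer has all entries bounded by $\eta_n$.
\item If $\theta_k>\gamma^{1/4}$, every near maximizer $M$ satisfies $|M-Z_k/h|=o_P(\sqrt n)$.
\item If $r=k=1$, the singular vectors of every near maximizer satisfy (\ref{overlap}), for all $\theta_1\ge0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $W$ be the symmetric matrix with off-diagonal blocks $\Psi/(\sigma\sqrt n)$ and its transpose. Suppose $\theta_l>\gamma^{1/4}$. By the singular vector equations, the $l$-th pair $(u,v)$ is within $o_P(1)$ of a bounded combination of the vectors $\{s(\theta_l)-W\}^{-1}(a_j,0)/\sqrt n$ and $\{s(\theta_l)-W\}^{-1}(0,b_j)/\sqrt p$. Given $\Psi$, these are Gaussian with coordinate variances $O(1/n)$. For each remaining component, combine the singular pairs with indices between $k$ and $\delta n$, using independent $N(0,1/(\delta n))$ coefficients. The resulting pairs are asymptotically orthonormal. By the Marchenko--Pastur law their values $u^\top Zv/(\sigma\sqrt n)$ approach $1+\sqrt\gamma$ as $\delta\to0$. All these vectors have coordinates $O_P(\sqrt{\log n/(\delta n)})$. Letting $\delta\to0$ slowly proves the first statement.

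If $P$ projects on the column space of $M$, then $2hQ(M)=|PZ|^2-|PZ-hM|^2$. The gap after the $k$-th singular value forces $P$ to approach the leading projection, which gives the second statement.

It remains to prove the third for $\theta=\theta_1\le\gamma^{1/4}$. Add $t\sigma a_1b'^\top/\sqrt p$ to $Z$, with an independent standard normal $b'$. The result $Z'$ is the score matrix for strength $(\theta^2+t^2)^{1/2}$, and $|Z'^\top u|^2=|Z^\top u|^2+t^2\sigma^2(a_1^\top u)^2+o_P(n)$. Therefore
$$t^2(a_1^\top u)^2/n\le s(\sqrt{\theta^2+t^2})^2-s(\theta)^2+o_P(1)=O(t^4)+o_P(1).$$
Let $t\to0$. The argument for $v$ is the same.
\end{proof}

\subsection{An analogue for capped fits}

\begin{thm}\label{thm:cap}
Let $\eta_n\to0$ with $\eta_n\sqrt n/\log n\to\infty$. Let $\tilde M_k$ minimize $\sum\rho(Y_{ij}-M_{ij})$ over matrices of rank at most $k$ with entries bounded by $\eta_n$. Then $\tilde M_k$ is a near maximizer of $Q$, and $\G(\tilde M_k)/n\to\Lambda_0\sum_{l\le k}s(\theta_l)^2$ in probability.
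\end{thm}

\begin{proof}
For large $L$, whp $Q(M)\le-n$ on all matrices of rank at most $k$ with $|M|^2=Ln$. By Lemma \ref{lem:lin}, $\G<0$ on the feasible ones. The feasible set is star-shaped, and $\G$ is concave with $\G(0)=0$. Hence $|\tilde M_k|^2\le Ln$. Now apply Lemma \ref{lem:lin} and Proposition \ref{prop:near}(1).
\end{proof}

In particular, for all $k$ with $\theta_k>\gamma^{1/4}$ the capped optimal subspaces are asymptotically nested. Their common basis consists of the singular vectors of $Z$.

\section{Principal components as global minimizers}\label{sec:main}

From now on $r=1$, and we write $\theta,a,b$ and $s=s(\theta)$. Let $\hat M=uv^\top$ be any global minimizer of $\sum\rho(Y_{ij}-M_{ij})$ over all matrices of rank at most one. Put $\Gamma=\G(\hat M)$.

\begin{defn}
The fit is \emph{spectral} if $\Gamma/n\to\Lambda_0s^2$ in probability and $\hat M$ is a near maximizer of $Q$. It is \emph{localized} if there is $c>0$ such that, for every $\delta>0$, whp the $\delta n$ largest coordinates of $u$ or the $\delta p$ largest coordinates of $v$ carry a fraction at least $c$ of the squared norm of that vector.
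\end{defn}

By Proposition \ref{prop:near}, a spectral fit has the limiting angles (\ref{overlap}). It correlates with the factor exactly when $\theta>\gamma^{1/4}$.

\subsection{The overfitting constant}

For a design $\alpha\in\R^m$ and independent copies $\eps_1,\dots,\eps_m$ of the noise, let
$$R_\alpha(t)=\sum_{i=1}^mg(\eps_i,\alpha_it).$$
This is the gain from regressing pure noise on $\alpha$ with coefficient $t$. We charge the coefficient for leaving an independent standard normal guess $\zeta$.

\begin{defn}
Let $D(\alpha,\lambda)=\E\max_{t\in\R}\{R_\alpha(t)-\lambda(t-\zeta)^2\}$. The \emph{overfitting constant} is
$$\Lambda=\inf\{\lambda>0: D(\alpha,\lambda)\le0\text{ for all $m$ and all }\alpha\in\R^m\}.$$
\end{defn}

It depends only on the loss and the noise. Multiplying $\alpha$ by a large number shows that
\begin{equation}\label{wilks}
\E\max_tR_\alpha(t)\le\Lambda\qquad\text{for every }\alpha.
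\end{equation}

\begin{lem}\label{lem:strict}
For $\lambda>\Lambda$ there is $c_\lambda>0$ with $D(\alpha,\lambda)\le-8c_\lambda\min(|\alpha|^2,1)$ for all $\alpha$.
\end{lem}

\begin{proof}
The function $D(\alpha,\cdot)$ is convex, nonincreasing, and nonpositive beyond $\Lambda$. So it suffices to treat one large $\lambda$. Since $\E B(\eps,t)\ge c\chi(t)$, we have $\E R_\alpha(\zeta)\le-c\chi(|\alpha|)$. Conditioning on $\zeta$ gives $\E R_\alpha'(\zeta)^2\le C(|\alpha|^2+|\alpha|^4)$. The concave function $R_\alpha$ lies below its tangent at $\zeta$, so
$$D(\alpha,\lambda)\le-c\chi(|\alpha|)+C(|\alpha|^2+|\alpha|^4)/\lambda .$$
Fix $A\ge1$ with $cA/2\ge\Lambda+1$. For large $\lambda$ the right side is at most $-c\chi(|\alpha|)/2$ whenever $|\alpha|\le A$. For $|\alpha|>A$ put $\alpha'=A\alpha/|\alpha|$. Concavity and $R_{\alpha'}(0)=0$ give $R_\alpha\le R_{\alpha'}+\max R_{\alpha'}$. By (\ref{wilks}), $D(\alpha,\lambda)\le D(\alpha',\lambda)+\Lambda\le-1$.
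\end{proof}

\subsection{Statistical properties}

Let $\gamma_*=\max(\gamma,1/\gamma)$. With $x,y$ ranging over the unit disc of $\R^2$, define
$$H(\lambda)=\max_{x,y}\big\{\Lambda_0(x_1+\sqrt\gamma\,y_1+\theta x_2y_2)^2+\lambda(1-|x|^2)+\gamma\lambda(1-|y|^2)\big\}.$$

\begin{thm}\label{thm:main}
\begin{enumerate}
\item If $\Lambda<\infty$, then $\Gamma\le\{H(\Lambda)+o_P(1)\}n$.
\item If $\Lambda<(1+\gamma_*^{-1/2})\Lambda_0$, then for every $\theta\ge0$ the fit is spectral and not localized.
\item If whp $\Gamma\ge(\Lambda_0s^2+c)n$ for some $c>0$, then the fit is localized.
\item If $\Lambda>\Lambda_0$, there is $c>0$ such that the hypothesis of (3) holds whenever $\gamma\ge1/c$ and $\theta^2\le c\gamma$.
\end{enumerate}
In particular, the fit is spectral for all $\gamma$ and $\theta$ if and only if $\Lambda\le\Lambda_0$.
\end{thm}

The idea is as follows. To profit from the bulk of the matrix, the coordinates of $v$ must follow a Gaussian field. To profit from a few heavy rows, they must follow the noise in those rows. The constant $\Lambda$ bounds the second profit in terms of the correlation with the field that is given up. Heavy rows are few, so they can be fixed in advance at the cost of a union bound. Two lemmas carry this out.

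\begin{lem}\label{lem:comp}
Fix $\lambda>\Lambda$, $A\ge1$ and $\eta>0$. There is $\delta'>0$ such that whp the following holds. Let $|I|\le\delta'n$ and $|J|\le\delta'p$. Let $\alpha\in\R^I$, $\beta\in\R^J$ and $d\ge0$ have norm at most $A$, and let $x\in[-1,1]^{I^c}$, $y\in[-1,1]^{J^c}$. Then
$$\G\begin{pmatrix}0&\alpha y^\top\\ x\beta^\top&dxy^\top/\sqrt n\end{pmatrix}+\Pi\le\{H(\lambda)+\eta\}n,$$
where $\Pi=c_\lambda\min(|\alpha|^2|y|^2,p)+c_\lambda\min(|\beta|^2|x|^2,n)$.
\end{lem}

\begin{proof}
Constants in this proof may depend on $A$ and $\lambda$, but not on $\delta'$. Let $\eta'>0$ be small.

\emph{Step 1: fixing the heavy rows and columns.} Write $R^j(t)=\sum_{i\in I}g(\eps_{ij},\alpha_it)$ and $\tilde R^i(t)=\sum_{j\in J}g(\eps_{ij},\beta_jt)$. Apply Lemma \ref{lem:lin} to each block. The signal contributes at most $C\{\delta'\log(e/\delta')\}^{1/2}n$ to the off-diagonal blocks. Up to this error and $o_P(n)$, the left side is
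\begin{equation}\label{obj}
\frac{d\,x^\top\Psi y}{\sqrt n}+\sigma\theta d\sqrt{np}\,\frac{a^\top x}{n}\frac{b^\top y}{p}-\frac{hd^2|x|^2|y|^2}{2n}+\sum_{j\notin J}R^j(y_j)+\sum_{i\notin I}\tilde R^i(x_i)+\Pi .
\end{equation}
Truncate $a^\top x/n$ and $b^\top y/p$ to $[-2,2]$, which whp changes nothing. Let $\Xi(I,J,\alpha,\beta)$ be the maximum of (\ref{obj}) over $d,x,y$.

Round the coordinates of $\alpha$ and $\beta$ towards zero to multiples of $\eta'/\sqrt{\delta'N}$. The terms $B$ do not increase, and the linear terms and $\Pi$ change by at most $C\eta'n$. For fixed $\eta'$, the logarithm of the number of rounded quadruples $(I,J,\alpha,\beta)$ is $O(\delta'\log(e/\delta')n)$.

Fix one quadruple. Replacing $\eps_{ij}$ by $\eps_{ij}'$ changes $\Xi$ by at most $m_{ij}(1+2|\eps_{ij}-\eps'_{ij}|)$, where $m_{ij}$ is $|\alpha_i|$, $|\beta_j|$ or $A/\sqrt n$ according to the block. Here $\sum m_{ij}^2\le Cn$. Also $\Xi$ is $C$-Lipschitz in each coordinate of $a$ and $b$. The martingale difference decomposition and the exponential moment give $\E e^{t(\Xi-\E\Xi)}\le e^{Ct^2n}$ for $|t|\le c$. So $\Xi\le\E\Xi+\eta'n$ outside an event of probability $e^{-c\eta'^2n}$. For small $\delta'$ this survives the union bound. It remains to show that $\E\Xi\le\{H(\lambda)+C\eta'+o(1)\}n$ uniformly in the quadruple.

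\emph{Step 2: Gaussian comparison.} The entries of $\Psi$ in the first term of (\ref{obj}) are independent of all other terms, on which we condition. In the first term move $(d,x,y)$ to a grid of mesh $\eta'$, at an expected cost $C\eta'n$. Then $\Xi$ is a maximum of $e^{O(n)}$ affine functions $\ell_k$ of these entries, with coefficients $O(n^{-1/2})$. It differs from $n^{-1/6}\log\sum_k\exp(n^{1/6}\ell_k)$ by $O(n^{5/6})$. The third partial derivatives of this function are $O(n^{1/3-3/2})$. Replacing the entries one by one by $N(0,\sigma^2)$ variables, as in Chatterjee (2005), thus changes the expectation by $O(n^{5/6})$. We then undo the discretization.

So we may take $\Psi=\sigma W$ with $W$ standard normal. Let $\xi_0\in\R$, $\xi\in\R^{I^c}$ and $\xi'\in\R^{J^c}$ be further independent standard normals. The processes
$$d(x^\top Wy+|x||y|\xi_0)\qquad\text{and}\qquad d(|y|\xi^\top x+|x|\xi'^\top y)$$
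have equal variances. Their covariances differ by $d\tilde d(|x||\tilde x|-x^\top\tilde x)(|y||\tilde y|-y^\top\tilde y)\ge0$. By Slepian's inequality (see Gordon, 1985), the second has the larger expected maximum, also after a common deterministic function is added to both. By Jensen's inequality, dropping $\xi_0$ does not increase the expected maximum of the first. Hence we may replace $x^\top\Psi y$ by $\sigma(|y|\xi^\top x+|x|\xi'^\top y)$.

Define vectors in $\R^2$, taken to be zero if the denominator vanishes, by
$$\hat x=\frac{(\xi^\top x,\,a^\top x)}{\sqrt n|x|},\qquad \hat y=\frac{(\xi'^\top y,\,b^\top y)}{\sqrt p|y|}.$$
Their norms are at most $1+o(1)$, uniformly and with errors small in every moment. Maximizing over $d|x||y|$ bounds the first three terms of (\ref{obj}) by
\begin{equation}\label{bulk}
n\Lambda_0\big(|\hat x_1|+\sqrt{p/n}\,|\hat y_1|+\theta|\hat x_2\hat y_2|\big)^2 .
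\end{equation}

\emph{Step 3: the heavy rows.} We show that for all $y$, up to an error of mean $C\eta'n+o(n)$,
\begin{equation}\label{site}
\sum_{j\notin J}R^j(y_j)+c_\lambda\min(|\alpha|^2|y|^2,p)\le\lambda p(1-|\hat y|^2).
\end{equation}
If $|y|\le\eta'\sqrt p$, this follows from $\sum R^j(y_j)\le|y|\,|\Psi_{I\times J^c}^\top\alpha|$. Otherwise, for a unit vector $e\in\R^2$ and $0<t\le2/\eta'$, put $\zeta_j=e_1\xi'_j+e_2b_j$ and
$$X_j(t,e)=\max_{|z|\le1}\{R^j(z)-\lambda(tz-\zeta_j)^2\}.$$
These variables are independent and identically distributed, with mean at most $D(\alpha/t,\lambda)$. They and their Lipschitz constants in $(t,e)$ have second moments bounded uniformly in $\alpha$. So the law of large numbers holds in $L_1$, uniformly in $(t,e)$ and at a rate that does not depend on $\alpha$. With Lemma \ref{lem:strict} and $|J^c|\ge p/2$ we get
$$\sum_{j\notin J}R^j(y_j)\le\lambda\sum_{j\notin J}(ty_j-\zeta_j)^2-4c_\lambda p\min(|\alpha|^2/t^2,1)+o(n).$$
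By continuity we may assume $\hat y\ne0$. Choose $e=\hat y/|\hat y|$ and $t=\sqrt p|\hat y|/|y|$. Outside an exponentially unlikely event $t\le2\sqrt p/|y|$. The sum of squares equals $\sum\zeta_j^2-p|\hat y|^2\le p(1-|\hat y|^2)+o(n)$, and (\ref{site}) follows.

The same bound holds for the heavy columns. Adding both to (\ref{bulk}) gives the required bound on $\E\Xi$.
\end{proof}

\begin{lem}\label{lem:alg}
If $\lambda\le(1+\gamma_*^{-1/2})\Lambda_0$, then $H(\lambda)=\Lambda_0s^2$.
\end{lem}

\begin{proof}
Put $\ell=x_1+\sqrt\gamma y_1+\theta x_2y_2$ and $s_0=1+\sqrt\gamma$. Maximizing first over $y$ gives
$$\max\ell=\max_{0\le x_1\le1}\big\{x_1+(\gamma+\theta^2-\theta^2x_1^2)^{1/2}\big\}=s.$$
So $H(\lambda)\ge\Lambda_0s^2$. The hypothesis says that $\lambda\le s_0\Lambda_0$ and $\gamma\lambda\le s_0\sqrt\gamma\Lambda_0$. It therefore suffices to show
$$K:=\ell^2-s_0(|x|^2+\sqrt\gamma|y|^2)\le s^2-s_0^2 .$$
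Take a maximizer of $K$ with nonnegative coordinates, and assume $K>0$. Enlarging $x$ and $y$ by a common factor increases $K$, so one of them is a unit vector. Suppose $|y|<1=|x|$. Then the gradient in $y$ vanishes, which gives $\ell=s_0y_1\le s_0$ and $\ell(\ell-x_1)=s_0\sqrt\gamma|y|^2$. Hence $K=\ell x_1-s_0\le0$. If $|x|<1=|y|$, then in the same way $\ell\le s_0$ and $K=\sqrt\gamma(\ell y_1-s_0)\le0$. Thus both are unit vectors, and $K=\ell^2-s_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Gamma\ge0$, Lemma \ref{lem:crude} gives a constant $L$ with $\sum\chi(\hat M_{ij})\le Ln$ whp. Order the coordinates of $u$ and $v$ by decreasing modulus. Let $u_{(\delta)}=|u_{\lceil\delta n\rceil}|$ and $v_{(\delta)}=|v_{\lceil\delta p\rceil}|$. Then $\delta^2np\,\chi(u_{(\delta)}v_{(\delta)})\le Ln$ and $\delta p\sum_i\chi(u_iv_{(\delta)})\le Ln$, and symmetrically. So there is a constant $A(\delta)\ge1$ with
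\begin{equation}\label{apriori}
\sqrt n\,u_{(\delta)}v_{(\delta)}\le A(\delta),\qquad |u|v_{(\delta)}\le A(\delta),\qquad |v|u_{(\delta)}\le A(\delta).
\end{equation}

(1) Fix $\lambda>\Lambda$ and a small $\eta$. Choose $\delta_0$ with $\nu(\delta_0)\le\eta$. Given $\delta_k$, let $\delta_{k+1}<\delta_k$ be supplied by Lemma \ref{lem:comp} for $A(\delta_k)$. For a given $k$ call row $i$ heavy if $i\le\delta_{k+1}n$, bulk if $i>\delta_kn$, and middle otherwise. Classify the columns likewise. For some $k\le2L/\eta$ the middle rows and middle columns together contribute at most $\eta n$ to $\sum\chi(\hat M_{ij})$. Fix this $k$.

The corner formed by the non-bulk rows and non-bulk columns gains at most $\eta n$, by Lemma \ref{lem:crude}. The two blocks that pair middle with bulk have entries below $1$ by (\ref{apriori}). Their squared norms are thus at most $\eta n$, and by (\ref{linear}) they gain at most $C\sqrt\eta\,n$. What remains has the form in Lemma \ref{lem:comp}. Indeed, with $\delta=\delta_k$, let $x$ and $y$ be the bulk parts of $u/u_{(\delta)}$ and $v/v_{(\delta)}$, where $0/0=0$. Let $\alpha$ and $\beta$ be the heavy parts of $uv_{(\delta)}$ and $vu_{(\delta)}$, and let $d=\sqrt nu_{(\delta)}v_{(\delta)}$. Hence whp
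\begin{equation}\label{master}
\Gamma+\Pi\le\{H(\lambda)+C\sqrt\eta\}n,
\end{equation}
where neither $C$ nor $c_\lambda$ depends on $\eta$. Let $\eta\to0$ and $\lambda\downarrow\Lambda$.

(2) Choose $\lambda>\Lambda$ as in Lemma \ref{lem:alg}. Theorem \ref{thm:cap} gives $\Gamma\ge\{\Lambda_0s^2-o_P(1)\}n$. So (\ref{master}) shows that $\Gamma/n\to\Lambda_0s^2$ and $\Pi\le C\sqrt\eta\,n$. Both blocks that pair non-bulk with bulk therefore have norm at most $C\eta^{1/4}\sqrt n$, and they gain at most $C\eta^{1/4}n$. By Lemma \ref{lem:lin}, the bulk block $M_b$ satisfies $Q(M_b)\ge(\Lambda_0s^2-C\eta^{1/4})n$. In particular $c\sqrt n\le|M_b|\le C\sqrt n$.

As $\hat M$ has rank one, the norm of its corner is the product of the norms of the two off-diagonal blocks divided by $|M_b|$. Thus $|\hat M-M_b|\le C\eta^{1/4}\sqrt n$. The difference has rank at most two, so $Q(\hat M)\ge(\Lambda_0s^2-C\eta^{1/4})n$. Also the non-bulk coordinates carry a fraction at most $C\sqrt\eta$ of $|u|^2$ and of $|v|^2$. Since $\eta$ is arbitrary, both claims follow.

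(3) Fix $\delta$, and let $M_b$ be the block $i>\delta n$, $j>\delta p$. By (\ref{apriori}) its entries are $O(n^{-1/2})$. So $|M_b|^2\le Ln$ and $\G(M_b)\le\{\Lambda_0s^2+o_P(1)\}n$. Suppose the leading coordinates carry a fraction at most $c'\le1/2$ of both $|u|^2$ and $|v|^2$. Then each of the other three blocks has norm at most $\sqrt{2c'Ln}$. By (\ref{linear}) this contradicts the hypothesis for a small $c'$ that does not depend on $\delta$.

(4) There are $\alpha\in\R^m$ and $A<\infty$ with
$$\Delta:=\E\max_{|t|\le A}\{R_\alpha(t)+\Lambda_0(2\zeta t-t^2)\}-\Lambda_0>0 .$$
Let $\tilde u$ have first coordinates $\alpha$ and all others equal to $\sigma/(h\sqrt n)$. Put $\zeta_j=\sum_{i>m}\Psi_{ij}/(\sigma\sqrt n)$. Let $\tilde v_j$ maximize the expression above, formed with $\zeta_j$ and the noise of column $j$. The matrix $\tilde u\tilde v^\top$ is independent of $S$, so $\langle S,\tilde u\tilde v^\top\rangle=o_P(n)$. Lemma \ref{lem:lin}, the central limit theorem and the law of large numbers give $\G(\tilde u\tilde v^\top)/n\to\gamma(\Lambda_0+\Delta)$. This exceeds $\Lambda_0s^2$ in the stated range, because $s^2\le(1+\sqrt\gamma)^2+\theta^2$.
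\end{proof}

\section{The two phases for quantiles and expectiles}\label{sec:ex}

\subsection{Reduction to one observation}

The definition of $\Lambda$ involves all designs. We reduce it to a single observation by an integration by parts in the manner of Stein (1981). Fix $\lambda>0$ and a design without zero entries. Let $\hat t$ maximize $R_\alpha(t)-\lambda(t-\zeta)^2$, and let $x_i=\alpha_i\hat t$ be the fitted values. There are subgradients $\psi_i\in\partial\rho(\eps_i-x_i)$ with $\sum\alpha_i\psi_i=2\lambda(\hat t-\zeta)$.

\begin{lem}\label{lem:one}
Suppose that for some $\kappa\le1/2$, all such designs and all $i$,
\begin{equation}\label{one}
\E g(\eps_i,x_i)\le\lambda\,\E\frac{\partial x_i}{\partial\eps_i}+\kappa\,\E\psi_ix_i .
\end{equation}
Then $\Lambda\le\lambda$.
\end{lem}

\begin{proof}
The coefficient $\hat t$ is nondecreasing in $\zeta$ and in each $\eps_i/\alpha_i$. Adding a constant to all of these adds it to $\hat t$. So $\hat t$ is Lipschitz, and $\partial\hat t/\partial\zeta+\sum\partial x_i/\partial\eps_i=1$ almost everywhere. Gaussian integration by parts gives
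$$\E(\hat t-\zeta)^2=\E\hat t(\hat t-\zeta)+\sum_i\E\frac{\partial x_i}{\partial\eps_i}.$$
Let $D(z)=D(z\alpha,\lambda)=\E\max_t\{R_\alpha(t)-\lambda(t/z-\zeta)^2\}$. The maximizer is unique, so we may differentiate to get $D'(1)=2\lambda\E\hat t(\hat t-\zeta)=\sum\E\psi_ix_i$. Consequently
$$D(1)+(\tfrac12-\kappa)D'(1)=\sum_i\E\Big\{g(\eps_i,x_i)-\lambda\frac{\partial x_i}{\partial\eps_i}-\kappa\psi_ix_i\Big\}\le0 .$$
If $\kappa=1/2$ we are done. Otherwise apply this to every $z\alpha$. It shows that $z^{2/(1-2\kappa)}D(z)$ is nonincreasing. This function tends to $0$ as $z\to0$, because $-\lambda\le D(z)\le m\E\rho(\eps)$. Hence $D(1)\le0$.
\end{proof}

\subsection{Quantiles}

\begin{thm}\label{thm:q}
Let $q=1$ and $\tau\in(0,1)$.
\begin{enumerate}
\item If $f$ is log-concave, then $\Lambda\le2\Lambda_0$. If moreover $\log f$ is affine on neither $(0,\infty)$ nor $(-\infty,0)$, then $\Lambda<2\Lambda_0$. In that case the fit is spectral for all $\theta$ and all $\gamma$ in an open interval around $1$.
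\item The fit is localized whenever $(1+\gamma)\E\rho(\eps)>\Lambda_0s^2$. Suppose $f$ is log-convex on both half-lines and is not an asymmetric Laplace density. Then for every $\gamma$ this happens for all $\theta$ below some number larger than $\gamma^{1/4}$.
\item If $f=\tau(1-\tau)e^{-\rho}$ and $\theta=0$, then $\Gamma/(n+p)\to1$ for every $\gamma$. The fit is localized for $\gamma\ne1$.
\item For $\tau=1/2$ and normal noise, the fit is spectral for all $\theta$ if $\gamma_*\le3.2$. It is localized for $\theta\le\gamma^{1/4}$ if $\gamma_*\ge52$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $F$ be the distribution function of the noise, $\bar F=1-F$, and $T=2\Lambda_0=\tau(1-\tau)/f(0)$. We check (\ref{one}) given $\zeta$ and all noise variables but $\eps=\eps_i$. The fitted value $x=x_i$ minimizes $\rho(\eps-x)$ plus a strongly convex function of $x$. Hence $x$ is the point nearest to $\eps$ in an interval $[y,z]$ that does not depend on $\eps$. The subgradient $\psi_i$ is nondecreasing in $\eps$, and equals $\tau-1$ below $y$ and $\tau$ above $z$. So
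$$\E\frac{\partial x}{\partial\eps}=F(z)-F(y)=:P,\qquad \E g(\eps,x)=\tau\int_0^z\bar F+(1-\tau)\int_y^0F .$$

(1) We have $TP-\E g(\eps,x)=U(z)+V(y)$, where
$$U(z)=\int_0^z(Tf-\tau\bar F),\qquad V(y)=\int_y^0\{Tf-(1-\tau)F\}.$$
Both integrands vanish at $0$. By log-concavity $f/\bar F$ is nondecreasing and $f/F$ is nonincreasing. Hence $U,V\ge0$, and (\ref{one}) holds with $\lambda=T$ and $\kappa=0$.

Now let $k$ be the right derivative of $-\log f$, which is nondecreasing. If the right tail is not exponential, then $f(t)\le f(0)e^{-k(0)t}$ gives $f(0)/\bar F(0)>k(0)$. So the derivative $f/\bar F-k$ of $\log(f/\bar F)$ is bounded away from $0$ near the origin. It follows that $U(z)\ge c\min(z^2,1)$ for $z\ge0$ and $U(z)\ge c\chi(z)$ for $z\le0$. The mirror statement holds for $V$. With $c'=\tau(1-\tau)/\sup f$, we claim that
\begin{equation}\label{slack}
c'P-\E\psi_ix\le C\{U(z)+V(y)\}.
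\end{equation}
If $|y|,|z|\le1$, this follows from $\E\psi_ix=\tau(1-\tau)(z-y)+O(y^2+z^2)$. Otherwise $U(z)+V(y)\ge c(1+y_++z_-)$, while $|\E\psi_ix|\le\E|\eps|+y_++z_-$. This proves (\ref{slack}). So (\ref{one}) holds with $\kappa=\min(1/C,1/2)$ and $\lambda=T-\kappa c'$. Theorem \ref{thm:main}(2) applies.

(2) Take $\tilde u=(1,n^{-3/4}Y_{21},\dots,n^{-3/4}Y_{n1})$ and $\tilde v=(n^{3/4},Y_{12},\dots,Y_{1p})$. The matrix $\tilde u\tilde v^\top$ copies the first row and the first column, except for their common entry, which costs $O_P(n^{3/4})$. The remaining block has vanishing entries and squared norm $O_P(\sqrt n)$. Its gain is $o_P(n)$ by Lemma \ref{lem:lin}. Thus
\begin{equation}\label{cross}
\Gamma\ge(n+p)\E\rho(\eps)-o_P(n),
\end{equation}
and Theorem \ref{thm:main}(3) gives the first claim. Under log-convexity the integrands of $U$ on $(0,\infty)$ and of $V$ on $(-\infty,0)$ are nonpositive. They vanish identically only for the asymmetric Laplace law. So $\E\rho(\eps)=T-U(\infty)-V(-\infty)>2\Lambda_0$. It remains to note that $2(1+\gamma)\ge(1+\sqrt\gamma)^2$.

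(3) Here $\E\rho(\eps)=2\Lambda_0=1$, and $\Lambda\le1$ by (1). The inequality $(x_1+\sqrt\gamma y_1)^2\le2(|x|^2+\gamma|y|^2)$ gives $H(1)=1+\gamma$. Combine Theorem \ref{thm:main}(1) with (\ref{cross}) and part (2).

(4) We may rescale so that $\rho(x)=|x|$ and the noise has the standard normal density $\varphi$ and distribution function $\Phi$. Then $T:=2\Lambda_0=\pi\varphi(0)$ and $\E\rho(\eps)=2\varphi(0)$. The condition in (2) reads $4(1+\gamma)>\pi(1+\sqrt\gamma)^2$, which holds for $\gamma_*\ge52$.

On $(y,z)$ the function $\psi_i$ is a mixture of steps from $-1$ to $1$. A step at $t$ contributes $2\varphi(t)-\varphi(y)-\varphi(z)$ to $\E\psi_ix$, and this is smallest at an endpoint. By reflection we may thus assume
$$\E\psi_ix\ge z\bar\Phi(z)-y\Phi(y)+\varphi(z)-\varphi(y).$$
Take $\kappa=(\pi-2)/(\pi+2)$ and $\lambda=(1-\kappa)T$. The right side of (\ref{one}) minus the left side is then at least $U_1(z)+V_1(y)$, where $U_1(0)=V_1(0)=0$ and
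$$V_1'=(1-\kappa)(\Phi-T\varphi),\qquad U_1'(z)=\varphi(z)\big[(1-\kappa)\{T-\bar\Phi(z)/\varphi(z)\}-2\kappa z\big].$$
The derivative $V_1'(y)$ has the sign of $y$, so $V_1\ge0$. Mills' ratio is convex, so the square bracket is concave. It vanishes at $0$ with slope $1-3\kappa>0$. Hence $U_1$ decreases up to $0$, then increases, and then decreases to $U_1(\infty)=(1-\kappa)T/2-(1+\kappa)\varphi(0)=0$. Therefore $\Lambda/\Lambda_0\le8/(\pi+2)<1+3.2^{-1/2}$.
\end{proof}

As an example, consider a pure volatility factor, $X_{ij}=(1+\mu a_ib_j/\sqrt p)\xi_{ij}$ with standard normal $\xi_{ij}$ and $\mu\ge0$. The mean carries no signal. For $\tau\ne1/2$ and $z_\tau=\Phi^{-1}(\tau)$, the matrix $X-z_\tau$ has the form (\ref{model}). For nearly square matrices, the first quantile component therefore correlates with the factor exactly when
$$\mu>\gamma^{1/4}\,\frac{\sqrt{\tau(1-\tau)}}{|z_\tau|\varphi(z_\tau)} .$$

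\subsection{Expectiles}

\begin{thm}\label{thm:e}
Let $q=2$.
\begin{enumerate}
\item For any noise, $\Lambda\le h\Lambda_0/(2c_0)$. In particular, for $\tau=1/2$ the fit is always spectral.
\item Let $\tau\ne1/2$, and let the noise be asymmetric normal, $f\propto e^{-\rho}$. The fit is spectral for all $\theta$ if
$$\gamma_*<\left(\frac{\sqrt\tau+\sqrt{1-\tau}}{\sqrt\tau-\sqrt{1-\tau}}\right)^2 .$$
There is $c>0$ such that it is localized if $\gamma\ge1/c$ and $\theta^2\le c\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) We have $R_\alpha(t)\le t\sum\alpha_i\psi(\eps_i)-c_0|\alpha|^2t^2$. Hence
$$D(\alpha,\lambda)\le\frac{\sigma^2|\alpha|^2+4\lambda^2}{4(c_0|\alpha|^2+\lambda)}-\lambda,$$
which vanishes for $\lambda=\sigma^2/(4c_0)$.

(2) Integration by parts gives $\sigma^2=h$, so $\Lambda_0=1/2$. It also gives $\E\,\partial x_i/\partial\eps_i=\E\psi(\eps_i)x_i$. Let $\kappa=\sqrt{c_0}/(\sqrt{c_0}+\sqrt{c_1})$. Since $2c_0\le\rho''\le2c_1$, for all $\eps$ and $x$
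$$(1-\kappa)\psi(\eps)x+\kappa\psi(\eps-x)x-g(\eps,x)=x^2\!\int_0^1(1-\kappa-t)\rho''(\eps-tx)\,dt$$
is at least $x^2\{c_0(1-\kappa)^2-c_1\kappa^2\}=0$. By Lemma \ref{lem:one}, $\Lambda\le1-\kappa$. This means $\Lambda/\Lambda_0\le1+(\sqrt{c_1}-\sqrt{c_0})/(\sqrt{c_1}+\sqrt{c_0})$, and Theorem \ref{thm:main}(2) gives the first claim.

For the second use (\ref{wilks}) with $\alpha=(1,1)$. The least loss of a constant fitted to two points is $\tau(1-\tau)(\eps_1-\eps_2)^2$. We have $\E\rho(\eps)=1/2$ and
$$2\tau(1-\tau)\operatorname{Var}(\eps)=(1-2/\pi)(\sqrt\tau-\sqrt{1-\tau})^2+\sqrt{\tau(1-\tau)} .$$
Therefore
$$\Lambda\ge1-2\tau(1-\tau)\operatorname{Var}(\eps)=\frac12+\Big(\frac2\pi-\frac12\Big)(\sqrt\tau-\sqrt{1-\tau})^2>\Lambda_0,$$
and Theorem \ref{thm:main}(4) applies.
\end{proof}

The bound on $\gamma_*$ equals $4$ at $\tau=0.9$ and about $2.54$ at $\tau=0.05$ or $0.95$. The temperature matrix mentioned in the introduction has aspect ratio $2.30$.

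\section{Summary}

We studied the best rank-one approximation in an asymmetric norm under weak factors, with no restriction on the fit. When the overfitting constant is small relative to the aspect ratio, the approximation inherits the threshold and the angles of PCA applied to the scores. This covers nearly square matrices at every quantile level for log-concave noise without exponential tails, and at every expectile level for asymmetric normal noise. Whenever $\Lambda>\Lambda_0$, the approximation localizes on sufficiently elongated matrices, even for factors far above the threshold. Localization occurs in both noise models for which the method is maximum likelihood. Capping the fitted entries prevents it at every rank.

Some questions remain open. We bound the critical aspect ratio but do not determine it in general; for the median with normal noise the range between $3.2$ and $52$ is undecided. We do not know whether $\Lambda\le\Lambda_0$ for expectiles with normal noise. Finally, our results assume normal factors and a known constant term, and those on the unconstrained problem concern the first component only.

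\begin{thebibliography}{99}\small
\bibitem{1} Baik, J., G. Ben Arous and S. P\'ech\'e (2005): Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Annals of Probability}, 33, 1643--1697.
\bibitem{2} Benaych-Georges, F. and R. R. Nadakuditi (2012): The singular values and vectors of low rank perturbations of large rectangular random matrices, \emph{Journal of Multivariate Analysis}, 111, 120--135.
\bibitem{3} Chatterjee, S. (2005): A simple invariance theorem, arXiv:math/0508213.
\bibitem{4} Chen, L., J. J. Dolado and J. Gonzalo (2021): Quantile factor models, \emph{Econometrica}, 89, 875--910.
\bibitem{5} Cook, N., R. Ducatez and A. Guionnet (2023): Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv preprint.
\bibitem{6} Gillis, N. and S. Vavasis (2018): On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation, \emph{Mathematics of Operations Research}, 43, 1072--1084.
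\bibitem{7} Gordon, Y. (1985): Some inequalities for Gaussian processes and applications, \emph{Israel Journal of Mathematics}, 50, 265--289.
\bibitem{8} Grant, C., A. Jagannath and J. Ko (2025): Pseudo-maximum likelihood theory for high-dimensional rank one inference, arXiv preprint.
\bibitem{9} Guionnet, A., J. Ko, F. Krzakala and L. Zdeborov\'a (2023): Estimating rank-one matrices with mismatched prior and noise: universality and large deviations, arXiv preprint.
\bibitem{10} Lata\l a, R. (2005): Some estimates of norms of random matrices, \emph{Proceedings of the American Mathematical Society}, 133, 1273--1282.
\bibitem{11} Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach Spaces}, Springer.
\bibitem{12} Lesieur, T., F. Krzakala and L. Zdeborov\'a (2017): Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications, arXiv:1701.00858.
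\bibitem{13} Montanari, A. and E. Richard (2016): Non-negative principal component analysis: message passing algorithms and sharp asymptotics, \emph{IEEE Transactions on Information Theory}, 62, 1458--1484.
\bibitem{14} Paul, D. (2007): Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, \emph{Statistica Sinica}, 17, 1617--1642.
\bibitem{15} Perry, A., A. Wein, A. Bandeira and A. Moitra (2018): Optimality and sub-optimality of PCA I: spiked random matrix models, \emph{Annals of Statistics}, 46, 2416--2451.
\bibitem{16} Stein, C. (1981): Estimation of the mean of a multivariate normal distribution, \emph{Annals of Statistics}, 9, 1135--1151.
\bibitem{17} Tran, N. M., M. Osipenko and W. K. H\"ardle (2014): Principal component analysis in an asymmetric norm, arXiv:1401.3229.
\bibitem{18} Yin, Y. Q., Z. D. Bai and P. R. Krishnaiah (1988): On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, \emph{Probability Theory and Related Fields}, 78, 509--521.
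\bibitem{19} Zhu, R., D. Niu, L. Kong and Z. Li (2016): Expectile matrix factorization for skewed data analysis, arXiv:1606.01984.
\end{thebibliography}

\end{document}
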